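# A Phase Transition between Bounded Rationality and Model Uncertainty in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free energy planning has two inverse temperatures. The first, $\alpha$, controls how far the policy departs from a prior policy. The second, $\beta$, controls how far the beliefs about the transitions are tilted towards pessimism or optimism. We show that the worst-case performance of this planner in the true environment changes abruptly on the line $|\beta|=\beta_c$, where $\beta_c=\alpha\max\{1,\gamma/(1-\gamma)\}$ and $\gamma$ is the discount factor. On and above the line, the free energy of a pessimistic agent is a lower confidence bound on the true return of its own policy. The slack vanishes as $|\beta|$ grows and is independent of the numbers of states, actions and samples. Below the line no such bound exists. On and above the same line, an optimistic agent with fixed temperatures has logarithmic frequentist regret with polynomial constants. Below the line its regret can be exponential in $\alpha$, and the worst-case regret exponent is exactly $1-\beta/\beta_c$.

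## 1 Introduction

Relative entropy plays two roles in sequential decision-making. As a cost on the policy, it describes an agent with limited information-processing resources [2,3]. As a cost on beliefs, it describes an agent that distrusts its model [4]. Grau-Moya, Leibfried, Genewein and Braun [1] combined both costs in one Bellman recursion, with inverse temperatures $\alpha$ and $\beta$, and proved that value iteration solves it. Their simulations suggest that $\beta<0$ makes an agent robust and that $\beta>0$ makes it explore.

Convergence of the recursion does not tell us whether either effect can be relied on. The free energy is computed from beliefs, whereas the agent is paid by a fixed environment that need not resemble its prior. Does a pessimistic agent earn what it has calculated? Does an optimistic agent recover from misleading observations in a reasonable time? The closest answer we know of is the analysis of K-learning [5]. It ties the two temperatures together, changes them over time, assumes an MDP without cycles, and bounds the regret on average over the prior.

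Here we answer both questions in the worst case over finite discounted MDPs. Both answers are decided by the ratio $|\beta|/\alpha$, and they have the same critical value. The two parameters therefore cannot be chosen separately: an agent that optimizes more sharply must tilt its beliefs more strongly in proportion. We prove the guarantees on and above the critical line, and give one family of examples in which both fail below it.

## 2 Background and Notation

We consider a finite MDP with start state $s_0$, discount factor $\gamma\in(0,1)$ and $N\ge2$ available state-action pairs $x=(s,a)$. Put $H=1/(1-\gamma)$. The rewards $R_x^{s'}\in[0,1]$ are known and the transition vectors $\theta_x^*$ are unknown.

We add two known absorbing states $\bot$ and $\top$. Every transition into $\bot$ pays $0$ and every transition into $\top$ pays $1$, so their values are $0$ and $H$. The true transitions may lead to these states, but need not.

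For a policy $\pi$, let $V^\pi$ be its true expected discounted return from $s_0$, and let $d(x)=\sum_t\gamma^t\,\mathbb P_\pi(x_t=x)$ be its true occupancy. We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$.

### 2.1 Information Costs for Acting

Let $\rho(a|s)>0$ be a prior policy, let $\alpha>0$, and put $i(s,a)=\log\frac{\pi(a|s)}{\rho(a|s)}$. A bounded rational agent values $\pi$ at

$$F^\pi=V^\pi-\frac1\alpha\sum_x d(x)\,i(x).$$

The sum is nonnegative, being a combination of Kullback-Leibler divergences. Action values $Q$ determine a free energy, a policy and continuation values through

$$F(s)=\frac1\alpha\log\sum_a\rho(a|s)e^{\alpha Q(s,a)},\qquad \pi(a|s)=\rho(a|s)e^{\alpha(Q(s,a)-F(s))},\qquad W_x(s')=R_x^{s'}+\gamma F(s').\tag{1}$$

Closing (1) with $Q(x)=\theta_x^*\cdot W_x$ gives the solution $(F^*,Q^*,\pi^*,W^*)$ for a known model. It satisfies $F^*(s_0)=\max_\pi F^\pi$.

### 2.2 Information Costs for Dirichlet Beliefs

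Suppose that successors $o_1,\dots,o_n$ of the pair $x$ have been observed. The belief $\mu_x$ is the Dirichlet distribution with these counts and one prior count $o_0$. We take $o_0=\bot$ if $\beta<0$ and $o_0=\top$ if $\beta>0$. Thus $\theta\sim\mu_x$ puts weight $D_j$ on $o_j$, where $(D_0,\dots,D_n)$ is uniform on the simplex. The planner of [1] closes (1) with

$$Q(x)=M_x(W_x),\qquad M_x(v)=\frac1\beta\log\mathbb E_{\mu_x}e^{\beta\,\theta\cdot v}.\tag{2}$$

The map $M_x$ is monotone and commutes with adding constants. Hence (1)–(2) define a $\gamma$-contraction, whose fixed point has values in $[0,H]$. From now on $(F,Q,\pi,W)$ denotes this solution.

Define the *surplus* $X(x)=Q(x)-\theta_x^*\cdot W_x\in[-H,H]$. Unrolling (1) along true trajectories gives

$$F(s_0)-F^\pi=\sum_x d(x)X(x),\qquad F(s_0)-V^\pi=\sum_x d(x)\Big(X(x)-\frac{i(x)}\alpha\Big).\tag{3}$$

We record two elementary estimates. Multiplying the $D_j$ by an independent $\mathrm{Gamma}(n+1)$ variable makes them independent exponentials. Jensen's inequality therefore gives, for $t_j<n+1$,

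$$\mathbb E\exp\Big(\sum_{j=0}^n t_jD_j\Big)\le\prod_{j=0}^n\Big(1-\frac{t_j}{n+1}\Big)^{-1}.\tag{4}$$

Let $v$ take values in $[0,H]$, and let $\bar v$ be the average of the $v(o_j)$. Then $|M_x(v)-\bar v|\le2|\beta|H^2/(n+1)$. This is trivial if $|\beta|H>(n+1)/2$. Otherwise it follows from (4) with $t_j=\beta(v(o_j)-\bar v)$ and $-\log(1-z)\le z+z^2$ for $|z|\le\frac12$. Consequently

$$|X(x)|\le\varepsilon_n(x):=H\xi_n(x)+\frac{H+2|\beta|H^2}{n+1},\tag{5}$$

where $\xi_n(x)$ is the $\ell_1$-distance between $\theta_x^*$ and the empirical distribution, and $\xi_0=0$. In particular $F\to F^*$ as all counts grow.

## 3 The Critical Line

We study two uses of the planner. All probabilities refer to data generated by the fixed model $\theta^*$.

**Planning ($\beta<0$).** The agent receives $n(x)\ge0$ independent samples of each pair, where the numbers $n(x)$ are arbitrary but fixed in advance. It solves (1)–(2), announces $F(s_0)$ and executes $\pi$. We ask whether it earns what it announced.

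**Learning ($\beta>0$).** The agent starts without data and repeats the following for $k=1,\dots,K$.

1. Solve (1)–(2) with the current beliefs to obtain $\pi_k$.
2. Follow $\pi_k$ from $s_0$, ending the episode with probability $1-\gamma$ after each transition.
3. Add the observed transitions to the counts.

The temperatures stay fixed throughout. The regret is $\mathrm{Reg}(K)=\mathbb E\sum_{k\le K}\big(F^*(s_0)-F^{\pi_k}\big)$.

Define

$$\kappa=\max\Big\{1,\frac{\gamma}{1-\gamma}\Big\},\qquad \beta_c=\kappa\alpha .$$

**Theorem 1.** *Fix $\gamma$ and $r>0$, and let $|\beta|=r\beta_c$.*

*(a) Planning. Fix $\delta\in(0,1)$. Let $\mathrm{Err}(\alpha)$ be the least $\epsilon\ge0$ such that $\mathbb P(V^\pi\ge F(s_0)-\epsilon)\ge1-\delta$ for all finite MDPs, prior policies and sample sizes. Then $\mathrm{Err}(\alpha)\to0$ as $\alpha\to\infty$ if and only if $r\ge1$.*

*(b) Learning. Let $\alpha=\alpha_K$ satisfy $\alpha_K/\log K\to\infty$ and $\alpha_K=K^{o(1)}$. For every fixed $N_0\ge4$, the worst case over MDPs with at most $N_0$ pairs and over prior policies satisfies*

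$$1+\sup\mathrm{Reg}(K)=K^{(1-r)_++o(1)}.$$

*Proof.* The upper bounds are Theorems 2 and 3, and the lower bounds are Theorem 4. ∎

The value of $\kappa$ has a simple explanation. Data of probability $e^{-\ell}$ can mislead one backup by about $\ell/|\beta|$. If one decision commits the agent to repeating that pair from the next step on, the error is multiplied by $\gamma/(1-\gamma)$. The pair chosen in the decision itself counts only once, because repeating it means choosing it again. The policy responds to the error by a factor of up to $e^{\ell\beta_c/|\beta|}$. On the critical line this response exactly balances the rarity of the data.

## 4 Guarantees on and above the Critical Line

We first bound the error of one backup, and then treat planning (Theorem 2) and learning (Theorem 3).

**Proposition 1.** *Let $v$ be a fixed vector that is minimal at $\bot$ if $\beta<0$ and maximal at $\top$ if $\beta>0$. Let $Y_n=\beta\big(\theta_x^*\cdot v-M_x(v)\big)$, computed from the first $n$ terms of an i.i.d. sequence of successors. Then*

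$$\mathbb E e^{Y_n}\le1\quad\text{for all } n,\qquad \mathbb P\big(\sup_nY_n\ge z\big)\le e^{-z}\quad\text{for all } z>0 .$$

*Proof.* Put $y_j=\beta(v(o_0)-v(o_j))\ge0$ and $L_n(y_1,\dots,y_n)=\mathbb E_D\exp(-\sum_{j\ge1}y_jD_j)$. Then $e^{Y_n}=e^{-\mathbb Ey_1}/L_n$.

For $t\ge0$, let $h(t)$ be the integral of $\exp(-\sum_{j<n}y_ju_j)$ over $\{u\in\mathbb R_+^{n-1}:\sum_j u_j\le1-t\}$. For $n=1$ this means $h=\mathbf 1_{[0,1]}$. Marginals of log-concave functions are log-concave [6], so $h$ is log-concave. Moreover

$$L_n=n!\int_0^\infty e^{-y_nt}h(t)\,dt,\qquad L_{n-1}=(n-1)!\,h(0).$$

Let $\tau=\int h/h(0)$. The function $h(t)/h(0)-e^{-t/\tau}$ has integral zero and changes sign at most once, from positive to negative. Its integral against the nonincreasing function $e^{-y_nt}$ is therefore nonnegative. This says that $L_n\ge n!\,h(0)/(y_n+1/\tau)$, or

$$\frac1{L_n(y_1,\dots,y_n)}\le\frac1{L_n(y_1,\dots,y_{n-1},0)}+\frac{y_n}{n\,L_{n-1}(y_1,\dots,y_{n-1})}.\tag{6}$$

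Apply (6) to each coordinate in turn, using symmetry and $L_j(0,\dots,0)=1$. This gives

$$\frac1{L_n}\le\sum_{J\subseteq\{1,\dots,n\}}\frac{(n-|J|)!}{n!}\prod_{j\in J}y_j\le\mathbb E\Big[\sum_{j\ge0}\frac{y_1\cdots y_j}{j!}\,\Big|\,\mathcal G_n\Big],$$

where $\mathcal G_n$ is generated by the unordered first $n$ samples and by all later samples. The right side is a reverse martingale with mean $e^{\mathbb Ey_1}$. Taking expectations proves the first claim, and Doob's maximal inequality proves the second. ∎

### 4.1 Pessimistic Planning

**Theorem 2.** *Let $\beta=-b$ with $b\ge\beta_c$. For every MDP, prior policy and choice of sample sizes, with probability at least $1-\delta$,*

$$V^\pi\ge F(s_0)-\frac{C\kappa}{b}\Big(H\log\big(2H(1+b)\big)+\log\frac1\delta\Big),\tag{7}$$

*where $C$ is an absolute constant. If $b\ge2\alpha H$, then with probability at least $1-\delta$,*

$$V^\pi\ge F(s_0)-\frac{2H}{b}\log\frac2\delta.\tag{8}$$

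The proof rests on Propositions 2 and 3. The first controls the surpluses of distinct pairs jointly. The second converts a sum over time into sums over distinct pairs, and is where $\kappa$ enters.

**Proposition 2.** *For every fixed set $\mathcal Y$ of $m$ pairs, $\mathbb E\exp\big(b\sum_{x\in\mathcal Y}X(x)_+\big)\le\Lambda^m$, where $\Lambda=2e^2(1+bH)$.*

*Proof.* For $q\in[0,\infty)^{\mathcal Y}$, solve (1)–(2) with $Q(x)$ frozen at $q_x$ for $x\in\mathcal Y$. Call the solution $(F^q,W^q)$. It is nonnegative and does not depend on the samples of the pairs in $\mathcal Y$. By contraction, $F^q$ is 1-Lipschitz in $q$ for the maximum norm. It equals $F$ when $q$ is the restriction of $Q$ to $\mathcal Y$.

Hence $X^q(x)=M_x(W_x^q)-\theta_x^*\cdot W_x^q$ is 2-Lipschitz in $q$. Let $G$ be the grid of mesh $1/b$ in $[0,H]^{\mathcal Y}$, which has at most $(1+bH)^m$ points. Then

$$\exp\Big(b\sum_{x\in\mathcal Y}X(x)_+\Big)\le e^{2m}\sum_{q\in G}\prod_{x\in\mathcal Y}\big(1+e^{bX^q(x)}\big).$$

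Given the samples outside $\mathcal Y$, the factors are independent. Each has mean at most $2$ by Proposition 1. ∎

**Proposition 3.** *Let $f$ and $g$ be functions of pairs with $f\ge g$ and $f\ge\kappa g$. For a sequence $x_0,x_1,\dots$, let $S_t$ be the sum of $f$ over the distinct pairs among $x_0,\dots,x_t$. Then*

$$\sum_{t\ge0}\gamma^tg(x_t)\le(S_0)_++(1-\gamma)\sum_{t\ge0}\gamma^t\max\{S_t,S_{t+1}\}.$$

*Proof.* Put $f_t=S_t-S_{t-1}$, with $S_{-1}=0$. Consider a pair $x$ that first occurs at time $t$, so that $f_t=f(x)$.

If $g(x)\le0$, its total contribution to the left side is at most $\gamma^tg(x)\le-\gamma^t(f_t)_-$.

If $g(x)>0$, then $f_t>0$ and its contribution is at most $\gamma^tHf_t/\kappa$. For $t\ge1$ this is at most $\gamma^{t-1}f_t$, because $\gamma H\le\kappa$. For $t=0$ it is at most $2f_0$, because $H=1+\gamma H\le2\kappa$.

The left side is therefore at most

$$2(f_0)_++\sum_{t\ge0}\gamma^t\big[(f_{t+1})_+-(f_t)_-\big].$$

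Now sum by parts, using

$$(f_0)_++\sum_{j\le t}\big[(f_{j+1})_+-(f_j)_-\big]=S_t+(f_{t+1})_+=\max\{S_t,S_{t+1}\}.\qquad∎$$

*Proof of Theorem 2.* Give $\bot$ and $\top$ one action each, with $X=i=0$. Let $\alpha'=b/\kappa\ge\alpha$, and put

$$g=\alpha'X_+-i_+,\qquad f=bX_+-i_+ .$$

These satisfy the hypotheses of Proposition 3. Since $\sum_xd(x)i(x)\ge0$ and $\sum_a\pi(a|s)\,i(s,a)_-\le1$, equation (3) gives

$$\alpha'\big(F(s_0)-V^\pi\big)\le H+\mathbb E_\pi\sum_t\gamma^tg(x_t).\tag{9}$$

Here $\mathbb E_\pi$ averages over a fresh trajectory, with the data held fixed.

Write $\mathbb E_\pi e^{S_t}$ as a sum over paths $(x_0,\dots,x_t)$. At the first use of a pair, bound $\pi e^{-i_+}$ by $\rho$. At a repeated use, bound $\pi$ by $1$. The resulting path weights do not depend on the data. Their total mass is at most $(t+1)!$, because the action weights at step $j$ sum to at most $1+j$. Proposition 2, applied to the distinct pairs of each path, now gives

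$$\mathbb E\,\mathbb E_\pi e^{S_t}\le(t+1)!\,\Lambda^{t+1}.$$

Put $c_t=(2\Lambda(t+1))^{t+1}$ and $Y=\sum_te^{S_t}/c_t$. Then $\mathbb E\,\mathbb E_\pi Y\le1$, so $\mathbb E_\pi Y\le1/\delta$ with probability at least $1-\delta$. Also $S_t\le\log c_t+\log(1+Y)$ for every $t$. On that event, Proposition 3 and Jensen's inequality bound the right side of (9) by

$$H+\log c_0+(1-\gamma)\sum_t\gamma^t\log c_{t+1}+2\log(1+1/\delta).$$

This is $O\big(H\log(\Lambda H)+\log(1/\delta)\big)$, which proves (7).

For (8), freeze a single pair $x$ at $q\ge0$ and condition on all other samples. The functions

$$\chi(q)=q-\theta_x^*\cdot W_x^q,\qquad\hat\chi(q)=q-M_x(W_x^q)$$

are continuous and increase at rate at least $1-\gamma$. We have $\hat\chi(Q(x))=0$, $\chi(Q(x))=X(x)$ and $\chi(0)\le0$. For $z>0$, let $q_z$ solve $\chi(q_z)=z$. This number does not depend on the samples of $x$, and

$$X(x)\ge z\iff Q(x)\ge q_z\iff\hat\chi(q_z)\le0\iff X^{q_z}(x)\ge z .$$

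By Proposition 1 this event has probability at most $e^{-bz}$. Hence $\mathbb Ee^{bX(x)/2}\le2$.

Let $T$ be an independent time with $\mathbb P(T\ge t)=\gamma^t$. Since $b/(2H)\ge\alpha$, equation (3) and Jensen's inequality give

$$\exp\Big(\frac b{2H}\big(F(s_0)-V^\pi\big)\Big)\le\mathbb E_\pi\exp\Big(\frac b2X(x_T)-\sum_{t\le T}i(x_t)\Big)=\mathbb E_\rho\,e^{bX(x_T)/2}.$$

The right side has mean at most $2$ over the data, and Markov's inequality proves (8). ∎

### 4.2 Optimistic Learning

**Theorem 3.** *Let $\alpha,\beta>0$ and $B=1+\alpha+\beta$. For every MDP, prior policy and $K\ge1$,*

$$\mathrm{Reg}(K)\le CN^2B\log(eK)+CN^4B^4K^{(1-\beta/\beta_c)_+},$$

*where $C$ depends only on $\gamma$. If $\beta\ge2\beta_c$, then $B^4$ can be replaced by $B$.*

With $\beta$ fixed, the agent is not optimistic with high probability, so the usual regret analysis does not apply. We instead bound the price of underestimation in one episode. For the current beliefs, put

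$$Z(x)=\big(\theta_x^*\cdot W_x^*-M_x(W_x^*)\big)_+,\qquad\Xi=\max_{x\ne x'}e^{\beta_c(Z(x)+Z(x'))}.$$

Call $x$ *uncertain* if $\alpha H|X(x)|>1$. Let $p$ be the sum of $d(x)$ over the uncertain pairs, and let $\varphi(z)=\min\{|z|,\alpha Hz^2\}$.

**Proposition 4.** *For every data set,*

$$F^*(s_0)-F^\pi\le\sum_xd(x)\varphi(X(x))+\min\Big\{2H^2,\frac{4\,\Xi\,p}{\alpha\gamma}\Big\}.$$

*Proof.* Put $\Delta(s)=F^*(s)-F(s)$ and $\Delta(x)=Q^*(x)-Q(x)$. Then $\Delta$ vanishes at $\bot$ and $\top$, and

$$e^{\alpha\Delta(s)}=\sum_a\pi(a|s)e^{\alpha\Delta(s,a)},\qquad\Delta(x)=\gamma\,\theta_x^*\cdot\Delta-X(x).\tag{10}$$

By (3), the regret equals $\Delta(s_0)+\sum_xd(x)X(x)$, which is at most $2H^2$.

*Step 1.* We claim that for every $x=(s,a)$,

$$e^{\alpha\Delta(x)}\le\Xi\,e^{\alpha(1-\gamma)\Delta(s)_+}.\tag{11}$$

Let $\bar\Delta=\max_s\Delta(s)\ge0$. Monotonicity of $M_x$ gives $\Delta(x)\le Z(x)+\gamma\bar\Delta$, which settles the case $\bar\Delta=0$.

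Otherwise, (10) provides a pair $\bar x$ at a maximizing state with $\Delta(\bar x)\ge\bar\Delta$. It follows that $\bar\Delta\le HZ(\bar x)$. For $x\ne\bar x$ we obtain

$$\Delta(x)\le Z(x)+\gamma HZ(\bar x)\le\kappa\big(Z(x)+Z(\bar x)\big).$$

For $x=\bar x$ we have $\Delta(s)=\bar\Delta$. Since $1+(2\gamma-1)H=\gamma H$,

$$\Delta(x)-(1-\gamma)\Delta(s)\le Z(x)+(2\gamma-1)\bar\Delta\le\kappa Z(x).$$

This proves (11).

*Step 2.* Let $A(s)$ be the part of the sum in (10) that comes from pairs that are not uncertain. Let $\sigma(s)$ be $\Xi$ times the probability that $\pi$ chooses an uncertain pair at $s$. At $\bot$ and $\top$ put $A=1$ and $\sigma=0$. Then

$$e^{\alpha\gamma\Delta(s)}\le\big(A(s)+\sigma(s)\big)^\gamma+\sigma(s).\tag{12}$$

Indeed, if $\Delta(s)\le0$, then (11) gives $e^{\alpha\Delta(s)}\le A+\sigma$. If $\Delta(s)>0$, multiply the first identity in (10) by $e^{-\alpha(1-\gamma)\Delta(s)}$. Using (11) and $A\le e^{\alpha\Delta(s)}$, we get $e^{\alpha\gamma\Delta(s)}\le A^\gamma+\sigma$.

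*Step 3.* Put $u=A+4\sigma/\gamma$. If $x$ is not uncertain, then $e^{-\alpha X(x)}\le e$. Jensen's inequality, (12) and the weighted arithmetic-geometric mean inequality give

$$e^{\alpha\Delta(x)}\le e^{-\alpha X(x)}\,\theta_x^*\cdot\big[(A+\sigma)^\gamma+\sigma\big]\le(1-\gamma)e^{-\alpha HX(x)}+\gamma\,\theta_x^*\cdot u .$$

Let $\bar X$ equal $0$ on the uncertain pairs and $X$ elsewhere. Summing over actions, and adding nonnegative terms for the uncertain ones, we obtain

$$u(s)-1\le\frac{4\sigma(s)}\gamma+\sum_a\pi(a|s)\Big[\frac{e^{-\alpha H\bar X(s,a)}-1}H+\gamma\,\theta^*_{s,a}\cdot(u-1)\Big].$$

Iterate this, and use $e^z\le1+z+z^2$ for $|z|\le1$:

$$u(s_0)-1\le\frac{4\,\Xi\,p}\gamma+\alpha\sum_xd(x)\big(-\bar X(x)+\alpha H\bar X(x)^2\big).$$

Finally, (12) and the concavity of $z^\gamma$ give $\alpha\Delta(s_0)\le(e^{\alpha\gamma\Delta(s_0)}-1)/\gamma\le u(s_0)-1$. Divide by $\alpha$ and add $\sum_xd(x)X(x)$. ∎

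*Proof of Theorem 3.* Draw in advance an i.i.d. sequence of successors for each pair, to be revealed in order. A subscript $k$ refers to the start of episode $k$. The total number $\tau$ of transitions has mean $KH$ and is independent of these sequences.

Given the past, $d_k(x)$ is at most $H$ times the probability that episode $k$ uses $x$. Episodes that use $x$ start from different counts $n_k(x)<\tau$. Hence, if $G_n\ge0$ are random variables and $Y_k$ is determined by the past with $0\le Y_k\le G_{n_k(x)}$, then

$$\mathbb E\sum_kd_k(x)Y_k\le H\,\mathbb E\sum_{n<\tau}G_n .\tag{13}$$

There are at most $3N$ possible successors. The Cauchy-Schwarz and bounded differences inequalities give, for $n\ge1$,

$$\mathbb E\xi_n^2\le3N/n,\qquad\mathbb P\big(\xi_n\ge\sqrt{3N/n}+z\big)\le e^{-nz^2/2}.\tag{14}$$

*The first term of Proposition 4.* For $z,z'\ge0$ we have $\varphi(z+z')\le4\alpha Hz^2+2z'$. Thus (5) and (14) give $\mathbb E\varphi(\varepsilon_n(x))\le CNB/(n+1)$. By (13) and Jensen's inequality, this term sums to at most $CN^2B\log(eK)$.

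*The second term.* If $\alpha H^2\le1$, no pair is uncertain, so assume $\alpha H^2>1$. Put $\omega=\min\{1,\beta/\beta_c\}$. Since $z^\omega\le K^{1-\omega}(z+1/K)$,

$$\min\Big\{2H^2,\frac{4\Xi_kp_k}{\alpha\gamma}\Big\}\le CK^{1-\omega}\,\Xi_k^\omega\Big(\frac{p_k}\alpha+\frac1K\Big).$$

Let $Z^*(x)\le H$ be the supremum of $Z(x)$ over all counts, and define $\Xi_*$ from $Z^*$. By (5) and (13), the second term sums to at most

$$CK^{1-\omega}\,\mathbb E\Big[\Xi_*^\omega\Big(1+\frac1\alpha\sum_x\sum_{n\ge0}\mathbf 1\{\alpha H\varepsilon_n(x)>1\}\Big)\Big].\tag{15}$$

Apply Hölder's inequality with conjugate exponents $q$ and $q'$. By (14), the indicator has mean at most $e^{-n/(C\alpha^2)}$ once $n\ge C\alpha NB$. The inner parenthesis in (15) therefore has $L^{q'}$-norm at most $CN^2Bq'$.

The variables $Z^*(x)$ are independent, and Proposition 1 gives $\mathbb P(\beta Z^*(x)\ge z)\le e^{-z}$. Consequently $\mathbb Ee^{\beta Z^*(x)}\le1+\beta H$, and

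$$\|\Xi_*^\omega\|_q\le N^2\max_x\big(\mathbb Ee^{q\omega\beta_cZ^*(x)}\big)^2 .$$

Take $q'=2+\beta H$. Then $q\omega\beta_cZ^*\le1+\beta Z^*$, so this norm is at most $CN^2B^2$, and (15) is at most $CN^4B^4K^{1-\omega}$.

If $\beta\ge2\beta_c$, take $q'=3$ instead. Then $q\omega\beta_c\le3\beta/4$, the norm is at most $16N^2$, and (15) is at most $CN^4B$. ∎

Theorem 3 also controls ordinary regret. For uniform $\rho$ we have $\max_{\pi'}V^{\pi'}\le F^*(s_0)+H\log(N)/\alpha$ and $V^\pi\ge F^\pi$. The choice $\alpha=\sqrt{K/\log(eK)}$ and $\beta=2\beta_c$ therefore gives expected regret at most $CN^4\sqrt{K\log(eK)}$ against the best unregularized policy.

## 5 Examples: Trap World

This section shows that both guarantees fail everywhere below the critical line.

**Theorem 4.** *Fix $\gamma,r,\eta\in(0,1)$ and let $|\beta|=r\beta_c$. There are constants $c,C>0$, depending only on $\gamma,r,\eta$, such that the following hold for all $\alpha\ge C$.*

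*(a) For $\beta<0$, there are an MDP and sample sizes for which $\mathbb P\big(F(s_0)-V^\pi\ge c\big)\ge1-\eta$.*

*(b) For $\beta>0$ and every $K$ with $C\alpha\le K\le e^{c\alpha}$, there is an MDP with at most four pairs for which $\mathrm{Reg}(K)\ge K^{1-r-\eta}/\alpha$.*

*In both cases the prior policy is uniform.*

Taking $\eta<1-r$ and $K=\lfloor e^{c\alpha}\rfloor$ in (b) gives regret exponential in $\alpha$.

Both parts use the same *risky action* at $s_0$, which we describe for $\beta>0$. It contains one random pair $x$. This pair jumps to $\top$ with probability $p$ and otherwise pays zero.

- If $\gamma\le\frac12$, the risky action is $x$ itself, and it leads to $\bot$ when it does not jump. Put $\gamma'=0$.
- If $\gamma>\frac12$, the risky action leads with certainty and with reward zero to a state $s_1$. The only pair at $s_1$ is $x$, which stays at $s_1$ when it does not jump. Put $\gamma'=\gamma$.

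Fix a small $y\le1/(2H)$. For $\ell>0$, set

$$n_0=\frac{\beta H}y,\qquad z=\frac{2\ell}{y^2},\qquad p=\frac z{n_0}.$$

Let $\mathcal E$ be the event that the first $n_1=\lfloor(1+y^2)n_0\rfloor$ samples of $x$ contain at most $(1-y)z$ jumps. The constants in $O(y)$ below are absolute.

**Proposition 5.** *Suppose that $\ell_0(y)\le\ell\le\beta y^3/2$, with $\ell_0(y)$ sufficiently large. Then $\mathbb P(\mathcal E)\ge e^{-(1+O(y))\ell}$.*

*Suppose further that $\mathcal E$ holds, that the count $n$ of $x$ satisfies $|n-n_0|\le y^2n_0$, and that the risky action has at least $2\beta H$ samples. Then the planner undervalues the risky action by at least $(1-O(y))\kappa\ell/\beta$.*

*Proof.* The assumptions give $pH\le y^2$ and $z\ge y^{-2}$. Let $k=\lfloor(1-y)z\rfloor$. Stirling's formula bounds the probability of exactly $k$ jumps from below by $(8k)^{-1/2}e^{-n_1\mathrm{kl}(k/n_1,p)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. For $p'\le p$ we have $\mathrm{kl}(p',p)\le(p-p')^2/(2p'(1-p))$. Thus

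$$n_1\mathrm{kl}(k/n_1,p)\le\frac{(n_1p-k)^2}{2k(1-p)}\le(1+O(y))\ell .$$

The prefactor is absorbed for $\ell\ge\ell_0(y)$.

The true value solves $(1-\gamma')Q^*(x)=p(H-\gamma'Q^*(x))$. Hence $Q^*(x)\le pH^2$ and

$$\beta(1-\gamma')Q^*(x)\ge\beta pH(1-pH)\ge z(y-y^3).$$

For the planner, (2) and (4) give

$$\beta(1-\gamma')Q(x)\le\log\mathbb E_{\mu_x}e^{\beta H\theta(\top)}\le-(k+1)\log\Big(1-\frac y{1-y^2}\Big)\le z\Big(y-\frac{y^2}2+O(y^3)\Big).$$

Therefore $Q^*(x)-Q(x)\ge(1-O(y))\ell/(\beta(1-\gamma'))$. This is the claim for $\gamma\le\frac12$.

For $\gamma>\frac12$, the error is multiplied by $\gamma$ at $s_0$. By (4), the prior count of the risky action adds at most $(\log2)/\beta$ to its value, which is again absorbed. ∎

### 5.1 Overconfidence in Planning

*Proof of Theorem 4(a).* Exchange $\bot$ with $\top$, and replace each reward $R$ by $1-R$. The risky action contains no further decisions, so this replaces $\beta$ by $-\beta$ and each value $Q$ by $H-Q$. Proposition 5 now describes overvaluation.

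Give $s_0$ a large number of independent copies of this action, and give every pair $\lceil n_0\rceil$ samples. Take $\ell=|\beta|y^3/2$. All copies have the same true value, which is therefore $V^\pi$.

With sufficiently many copies, the event $\mathcal E$ occurs in at least a fraction $\frac12e^{-(1+O(y))\ell}$ of them, with probability at least $1-\eta$. Keeping only these copies in (1), and using $\kappa/|\beta|=1/(r\alpha)$, we get

$$F(s_0)-V^\pi\ge\frac\ell\alpha\Big(\frac{1-O(y)}r-1-O(y)\Big)-\frac{\log2}\alpha .$$

The ratio $\ell/\alpha=r\kappa y^3/2$ is constant, and the parenthesis is positive for small $y$. ∎

### 5.2 Slow Recovery in Learning

*Proof of Theorem 4(b).* Give $s_0$ the risky action and a *safe action*. The safe action pays the true value of the risky one, which is at most $pH^2\le1$. It then leads to an absorbing state with reward zero.

The policy $\pi^*$ is uniform, and the regret of episode $k$ is $D_{\mathrm{KL}}\big(\pi_k(\cdot|s_0)\,\|\,\pi^*(\cdot|s_0)\big)/\alpha$. By Pinsker's inequality this is at least $1/(8\alpha)$ whenever $\pi_k(\text{risky})\le\frac14$. The safe action is never undervalued.

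Take $\ell=r(1+C_1y)\log K$, where $C_1$ is a sufficiently large absolute constant. Draw in advance the lengths of the successive risky episodes and the samples of $x$. Let $\nu$ be the mean number of uses of $x$ in a risky episode. It equals $1$ or $\gamma/(1-\gamma+\gamma p)$, so $\frac12\le\nu\le H$. Put $m=\lceil n_0/\nu\rceil$. Then $m\ge2\beta H$, and $m$ is at most a constant times $\alpha$.

The numbers of uses in different risky episodes are i.i.d. with geometric tails. Hence, after $m$ such episodes, $|n-n_0|\le y^2n_0$ except with probability $2e^{-c'\beta}$, where $c'>0$ depends on $\gamma$ and $y$. Let $\mathcal T$ be the event that both this bound and $\mathcal E$ hold. For small $c$ and large $C$, Proposition 5 applies and

$$\mathbb P(\mathcal T)\ge\tfrac12K^{-r(1+O(y))}.$$

On $\mathcal T$, whenever exactly $m$ risky episodes have been played,

$$\pi_k(\text{risky})\le e^{-(1-O(y))\ell/r}\le\frac1{2K}.$$

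Let the agent choose the risky action when $U_k\le\pi_k(\text{risky})$, where the $U_k$ are independent uniform variables. Condition on $\mathcal T$. With probability at least $\frac12$, every $U_k$ exceeds $1/(2K)$, and then at most $m$ episodes are risky.

The probability that at most $m$ episodes are risky while at least $K/2$ of them have $\pi_k(\text{risky})>\frac14$ is at most $\mathbb P\big(\mathrm{Bin}(\lceil K/2\rceil,\frac14)\le m\big)$. For $K\ge C\alpha$ this is at most $\frac14$.

So, with probability at least $\mathbb P(\mathcal T)/4$, at least $K/2$ episodes each cost at least $1/(8\alpha)$. Thus $\mathrm{Reg}(K)\ge K\,\mathbb P(\mathcal T)/(64\alpha)$, which proves the claim for small $y$. ∎

**Remark (uniform priors).** Theorem 1(b) also holds for uniform Dirichlet priors, as used in [1], on known sets of at most $J$ possible successors per pair.

For the upper bound, the successor that maximizes $W_x^*$ takes the place of $\top$ in Proposition 1. The other prior counts act as fixed extra samples. By (6) and $L_{n+1}(y_1,\dots,y_n,0)\ge L_n(y_1,\dots,y_n)$, each of them multiplies $1/L_n$ by at most $1+\beta H$. In (5), the term $H/(n+1)$ becomes $JH/(n+1)$. The first bound of Theorem 3 follows with $B^{2J+2}$ in place of $B^4$, and with $C$ depending also on $J$.

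In the lower bound, the deterministic pairs are now known and $x$ has one extra count against jumping. The argument is otherwise unchanged.

## 6 Discussion and Conclusions

We have shown that one ratio decides whether free energy planning is reliable in the worst case, for pessimistic and optimistic agents alike. Theorem 2 also gives the information cost of the policy a statistical meaning. On and above the critical line, this cost pays for having selected the policy from the data, however many states and actions there are. For $\gamma=0.9$ the line is $|\beta|=9\alpha$. The planning simulations of [1] lie above it and their learning simulations lie below it.

The closest earlier work is K-learning [5], where equal temperatures give optimism on average over the posterior in layered MDPs; see also [7]. Our guarantees hold in each fixed environment, allow cycles, and come with matching converses. In particular, equal temperatures do not suffice in general MDPs with $\gamma>\frac12$.

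Frequentist regret bounds for Dirichlet beliefs with an optimistic extra state were obtained by Tiapkin et al. [8], from whom we take that device. They use posterior quantiles and a prior weight that grows with the time budget. Logarithmic regret for KL-regularized objectives is known for algorithms based on confidence sets or posterior sampling [9,10], and the offline problem is studied in [11]. Failures of plain Boltzmann exploration are shown in [12]. Risk measures over posterior transition models are studied in [13,14]. To our knowledge, the critical ratio and the regret exponent below it have not been identified before.

Several of our tools have precedents. Freezing a value to remove dependence on the data is the absorbing-state technique of Agarwal, Kakade and Yang [15]. Bounding selection bias by information follows Russo and Zou [16]. Weighing the probability of bad samples against the time needed to recover from them is familiar from Thompson sampling [17,18]. Proposition 1 is an exponential-moment relative of Gaffke's conjecture, proved by Vlassis and Thomas [19] and developed in [20], although we do not use that theorem.

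Three limitations remain. The polynomial in Theorem 3 has not been optimized, and it does not match the minimax rates of algorithms designed for ordinary regret. Theorem 2 assumes sample sizes fixed in advance. Finally, our learner replans between episodes, whereas the learner in [1] replans after every step. We do not know whether the critical line is the same for that protocol without restarts.

## References

1. J. Grau-Moya, F. Leibfried, T. Genewein, D. A. Braun. Planning with information-processing constraints and model uncertainty in Markov decision processes. arXiv:1604.02080, 2016.
2. E. Todorov. Efficient computation of optimal actions. *PNAS* 106, 2009.
3. P. A. Ortega, D. A. Braun. Thermodynamics as a theory of decision-making with information-processing costs. *Proc. R. Soc. A* 469, 2013.
4. L. P. Hansen, T. J. Sargent. *Robustness*. Princeton University Press, 2008.
5. B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. *NeurIPS*, 2021.
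6. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
7. J. Tarbouriech, T. Lattimore, B. O'Donoghue. Probabilistic inference in reinforcement learning done right. *NeurIPS*, 2023.
8. D. Tiapkin et al. From Dirichlet to Rubin: optimistic exploration in RL without bonuses. *ICML*, 2022.
9. H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. *ICML*, 2025.
10. M. Pedramfar, S. Ravanbakhsh. The tilted sampling problem: optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908, 2026.
11. A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.
12. Y. Lin, Y. Ren, E. Zhou. Bayesian risk Markov decision processes. *NeurIPS*, 2022.
13. E. Lobo, C. Cousins, Y. Zick, M. Petrik. Percentile criterion optimization in offline reinforcement learning. *NeurIPS*, 2023.
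14. M. Song, Y. Wang, E. Zhou. Evolving robustness–exploration trade-off in online reinforcement learning. arXiv:2605.24345, 2026.
15. A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
16. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
17. S. Agrawal, N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.
18. J. Honda, A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.
19. N. Vlassis, P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.
20. J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

*Correction to a citation.* The result on Boltzmann exploration cited as [12] in Section 6 is N. Cesa-Bianchi, C. Gentile, G. Lugosi, G. Neu, Boltzmann exploration done right, *NeurIPS*, 2017. Entry 12 above belongs with [13,14], on risk measures over posterior models.
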